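# A sharp limit on the Bayesian efficiency of additive Hebbian learning in a line-attractor network with broad priors or strong inputs

Claude

*Autonomous unpublished manuscript*

Verstynen and Sabes found numerically that a line-attractor network behaves much like a Bayesian estimator when its weights store the average of single-trial Hebbian updates. Here we ask how far this resemblance can be improved by changing the update. We keep their nonlinear network and their batch model of training on Gaussian contexts, and we allow any translation-invariant, square-integrable update at any learning rate. We define efficiency as the fraction of the Bayesian reduction in squared error that is achieved by the stable steady state near the input. At every input gain, we prove that the lower limit of the efficiency, as the context broadens, is at most $3\sqrt3/(2\pi)\approx0.827$. An explicit antisymmetric rule attains this value, while for every symmetric rule, including the usual Hebb rule, the limit is zero. In the strong-input limit we obtain an explicit ceiling for every finite range of context widths, which tends to the same constant as the range grows. A normalized, non-additive rule in the same network reaches efficiency one for broad contexts.

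Reaching movements are drawn toward recent targets, by an amount that depends on how widely those targets were spread (Verstynen and Sabes, 2011a). In a companion note, Verstynen and Sabes (2011b) modeled this effect by averaging a Hebbian weight change over the target distribution. With two fitted parameters, a Bayesian estimator closely matched the simulated bias near the center of the distribution. This leaves open whether a better choice of weight change would make the network Bayesian across inputs and context widths.

We show that it would not, and we find the best that can be done. The argument has two parts. We first prove that, up to a controlled error, the bias of the network is a fixed function convolved with the target distribution. Its leading term therefore obeys the heat equation as the context variance changes. The Bayesian bias does not, and in the second part we compute how closely a solution of the heat equation can follow it.

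*Network dynamics and the readout.* After rescaling time, position and activation, the network of Verstynen and Sabes (2011b) is

$$\frac{dU}{dt}=-U+(W_0+D)\,X[U]+A\,\phi_y,\qquad X[U]=\frac{U^2}{\|U\|^2}. \tag{1}$$

Here $U$ is a function of the preferred location $c\in\mathbb R$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Weight kernels act by integration over the presynaptic location $c'$. The learned weights are $D(c,c')$, and

$$W_0(c-c')=\sqrt2\,e^{-(c-c')^2/2},\qquad \phi(c)=e^{-c^2/4},\qquad \gamma(c)=\frac{e^{-c^2/2}}{\sqrt{2\pi}}.$$

A subscript $y$ denotes translation to the input location $y$. Lengths are measured in units of the connection width.

Since $X[\phi]=\gamma$ and $W_0\gamma=\phi$, the untrained network has the steady state $a\phi_y$, where $a=1+A$. After learning we use the nearby stable steady state supplied by Lemma 1 below. We decode it with a population vector of any fixed frequency $\omega>0$, taking the branch nearest the input:

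$$\hat z=y+\frac1\omega\operatorname{Arg}\int e^{i\omega(c-y)}X(c)\,dc. \tag{2}$$

For inputs not covered by Lemma 1, $\hat z$ may be any measurable choice within $\pi/\omega$ of $y$. In the limits we consider, such inputs arise only in Theorem 4, where their probability is exponentially small.

Targets $z$ have the density $p_\sigma$ of $N(0,\sigma^2)$. By translation invariance, nothing is lost by centering the context at zero. The input location is $y\sim N(z,s^2)$. As in Verstynen and Sabes (2011b), the likelihood variance is inversely proportional to the gain, $s^2=\kappa/A$, with $\kappa>0$ fixed. The Bayesian estimate is then $z_B=\sigma^2y/(\sigma^2+s^2)$. We define the *efficiency* of the network by

$$\eta(\sigma,A)=\frac{E(y-z)^2-E(\hat z-z)^2}{E(y-z)^2-E(z_B-z)^2}=1-\frac{E(\hat z-z_B)^2}{E(y-z_B)^2}. \tag{3}$$

It is zero for the untrained network and one for a Bayesian estimator.

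It is convenient to put $x=y/\sigma$ and to use the scaled bias $B(x)=\sigma(y-\hat z)/s^2$. With $\nu=1+s^2/\sigma^2$, Equation 3 becomes

$$1-\eta=\nu\,E\big(B(x)-x/\nu\big)^2,\qquad x\sim N(0,\nu). \tag{4}$$

*Additive learning.* An *additive rule* is a real function $L\in L^2(\mathbb R^2)$. A training trial at $z$ contributes the weight change $L(c-z,c'-z)$, and batch learning gives

$$D_\sigma(c,c')=\int p_\sigma(z)\,L(c-z,c'-z)\,dz. \tag{5}$$

The learning rate is absorbed into $L$ and need not be small. The rule may combine potentiation and depression in any pattern, provided that the total squared change on one trial is finite. The same $L$ must serve for all context widths and probe gains.

We call the rule *symmetric* if $L(c,c')=L(c',c)$. Equations 5–6 of Verstynen and Sabes (2011b) correspond to the Hebb rule $L(c,c')=\beta\gamma(c)\gamma(c')$.

*Post-learning efficiency.* Let

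$$\eta_*=\frac{3\sqrt3}{2\pi},\qquad \eta_R=1-\frac{1-\eta_*}{1+\pi^2/(2\log^2R)}\quad(R>1).$$

Thus $\eta_{10}\approx0.91$, $\eta_{100}\approx0.86$, and $\eta_R$ decreases to $\eta_*$ as $R\to\infty$. Throughout, $A_0$ and $\sigma_0$ are arbitrary fixed positive numbers.

**Theorem 1.** *Fix an additive rule and $R>1$. If $A\ge A_0$, $\sigma_1\ge\sigma_0$ and $\max(A,\sigma_1)\to\infty$, then*

$$\inf_{\sigma_1\le\sigma\le R\sigma_1}\eta(\sigma,A)\le\eta_R+o(1).$$

*In particular, $\liminf_{\sigma\to\infty}\eta(\sigma,A)\le\eta_*$ for every gain $A>0$.*

The constant $\eta_*$ cannot be lowered in either limit. Let $\bar X=e^{-(c-z)^2/2}$ and $\bar X'=e^{-(c'-z)^2/2}$ be the postsynaptic and presynaptic rates on a training trial, relative to the peak rate. Consider the weight change

$$\beta\,W_0(c-c')\,\frac{\log(\bar X/\bar X')}{1-\log(\bar X\bar X')}. \tag{6}$$

It strengthens connections that run from less active to more active units, and weakens the reverse connections.

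**Theorem 2.** *(a) Equation 6 defines an additive rule. With $\beta=3\sqrt3\,\kappa/\pi$, it has $\eta(\sigma,A)=\eta_*+O(1/\sigma)$ as $\sigma\to\infty$, uniformly in $A\ge A_0$.*

*(b) For any $0<\sigma_1<\sigma_2$ and $\eta'<\eta_*$, some symmetric additive rule has $\eta(\sigma,A)\ge\eta'$ for all $\sigma\in[\sigma_1,\sigma_2]$ and all sufficiently large $A$.*

The rule in part (b) is tailored to a bounded range of widths. No single symmetric rule works on an unbounded range.

**Theorem 3.** *For every symmetric additive rule, $\eta(\sigma,A)\to0$ as $\sigma\to\infty$, uniformly in $A\ge A_0$. For the Hebb rule, $\eta=O(1/\sigma)$.*

The network itself can do better than $\eta_*$. Let a plastic weight $W_p(c,c')$ change on each trial in proportion to $\bar X'^2(2\bar X^2-W_p)$. This is the outstar rule of Grossberg (1969), applied to squared rates. We take the value at which the expected change vanishes, and set

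$$W_p=\frac{2E[\bar X^2\bar X'^2]}{E[\bar X'^2]},\qquad D=2\kappa\,(W_p-W_0). \tag{7}$$

Because of the denominator, this rule is not additive.

**Theorem 4.** *With the weights of Equation 7, $\eta(\sigma,A)=1-O(\sigma^{-2})$ as $\sigma\to\infty$, for every fixed $A>0$.*

*Analysis of the steady state.* We begin with the response to a general weight change. Let $\ell_D(c')=\|D(\cdot,c')\|$ be the size of the change in the outgoing weights of unit $c'$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Given $A_0$, $M$ and $\omega$, there are positive constants $\varepsilon_0,u_0,C$ with the following property. Suppose that $A\ge A_0$, $\ell_D\le M$ and $\varepsilon:=\|\ell_D\phi_y\|/a\le\varepsilon_0$. Then Equation 1 has exactly one steady state with $\|U/a-\phi_y\|\le u_0$. It is asymptotically stable, and*

$$\Big|\hat z-y-\frac1A\big\langle r_A(\cdot-y),D\gamma_y\big\rangle\Big|\le C\varepsilon^2. \tag{8}$$

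*The function $r_A$ does not depend on $D$ or $y$. It is odd and satisfies $|r_A|\le C\phi$ and $\langle r_A,\phi'\rangle=-1$. As $A\to\infty$, it converges in $L^2$ to a positive multiple $\rho$ of $\phi(c)\sin\omega c$.*

*Proof.* Translate so that $y=0$, and write $U=a(\phi+u)$. The map $X$ is smooth from $L^2\setminus\{0\}$ to $L^1$, and

$$X[\phi+u]=\gamma+Ju+Q(u),\qquad Ju=\frac{2\phi\,Pu}{\|\phi\|^2},$$

where $P$ is the orthogonal projection onto $\phi^\perp$. For small $u$, we have $\|Q(u)\|_1\le C\|u\|^2$, and the derivative of $Q$ has norm at most $C\|u\|$. With $K=W_0J$, the steady-state equation is

$$(a-K)u=D\gamma+DJu+(W_0+D)Q(u). \tag{9}$$

We next locate the spectrum of $K$, following Fung et al. (2010). The operator is compact, because $W_0(c-c')\phi(c')$ is square-integrable. For a polynomial $q$ and a standard normal variable $N$, completing the square gives

$$W_0(q\gamma)(c)=\phi(c)\,E\,q\big(c/2+N/\sqrt2\big).$$

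Hence $K$ preserves each space $\{q\phi:\deg q\le n\}$. It is triangular there, with diagonal entries $0,1,\tfrac12,\dots,2^{1-n}$, and $K\phi'=\phi'$. If $\Pi_n$ is the orthogonal projection onto this space, then $K\Pi_n\to K$ in norm. Every nonzero spectral point of $K$ is isolated, and is therefore a limit of eigenvalues of $K\Pi_n$. So $K$ has spectral radius one, and the Neumann series gives $\|(a-K)^{-1}\|\le C/a$ for $a\ge1+A_0$.

Minkowski's inequality gives $\|Df\|\le\int\ell_D|f|$. Thus $W_0+D$ is bounded from $L^1$ to $L^2$, and by Cauchy–Schwarz, $\|D\gamma\|+\|DJ\|\le Ca\varepsilon$. Apply $(a-K)^{-1}$ to Equation 9. The resulting map has norm at most $C\varepsilon$ at $u=0$, and Lipschitz constant at most $C(\varepsilon+u_0)$ on the ball $\|u\|\le u_0$. Choosing first $u_0$ and then $\varepsilon_0$ small makes it a contraction of that ball. Its fixed point satisfies

$$\|u\|\le C\varepsilon,\qquad \|u-(a-K)^{-1}D\gamma\|\le C\varepsilon^2.$$

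The Jacobian of the dynamics at this point is $-1+K/a+O(\varepsilon)$. There is an equivalent norm in which $\|K\|\le1+A_0/2$, so the steady state is stable when $\varepsilon_0$ is small.

Expanding Equation 2 gives $\hat z=\langle\rho,u\rangle+O(\|u\|^2)$, where

$$\rho(c)=\frac{2e^{\omega^2/2}}{\omega\|\phi\|^2}\,\phi(c)\sin\omega c,\qquad\langle\rho,\phi'\rangle=-1.$$

Equation 8 follows with $r_A=A(a-K^*)^{-1}\rho$. This function is bounded in $L^2$ and tends to $\rho$. It is odd because $K$ commutes with reflection, and $K\phi'=\phi'$ gives $\langle r_A,\phi'\rangle=-1$. Finally, $ar_A=A\rho+K^*r_A$, and $K^*f=2P(\phi\,W_0f)/\|\phi\|^2$ is bounded pointwise by $C\|f\|\phi$. Hence $|r_A|\le C\phi$. ∎

Now fix an additive rule and let $\ell(c')=\|L(\cdot,c')\|$, so that $\ell\in L^2$. By Equation 5,

$$\ell_{D_\sigma}\le\mu(\sigma):=\|p_\sigma*\ell\|_\infty\le\|L\|\,\sigma^{-1/2}.$$

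We can split $\ell$ into an integrable part, which contributes $O(1/\sigma)$ to $\mu$, and a part of arbitrarily small $L^2$ norm. Therefore $\sigma\mu(\sigma)^2$ is bounded, and tends to zero as $\sigma\to\infty$.

It follows that, for $A\ge A_0$ and $\sigma\ge\sigma_0$, Lemma 1 applies to every $y$ once $\max(A,\sigma)$ is large. Define the bounded function

$$k_A(t)=-\frac1\kappa\iint r_A(c)\,\gamma(c')\,L(c+t,c'+t)\,dc\,dc'. \tag{10}$$

Substituting Equation 5 into Equation 8 yields

$$\sup_x\big|B(x)-\sigma\,(k_A*p_\sigma)(\sigma x)\big|\le\frac{C\sigma\mu(\sigma)^2}{a}. \tag{11}$$

The right side tends to zero as $\max(A,\sigma)\to\infty$. This is why no assumption on the learning rate is needed.

*The ceiling on efficiency.* Write $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$ for the inner product and norm with weight $\gamma$. The optimal bias curve will turn out to be a multiple of

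$$H(x)=\int_0^\infty e^{-t^2/2}\sin(tx)\,dt.$$

This is a rescaled Dawson function, proportional to the Hilbert transform of $\gamma$. It is odd and bounded, with $|H'|\le1$, and integration by parts gives $H'+xH=1$.

Since $\langle x,H\rangle_\gamma=\langle1,H'\rangle_\gamma$, the last identity gives $\langle x,H\rangle_\gamma=\tfrac12$. Also

$$\|H\|_\gamma^2=\frac12\int_0^\infty\!\!\int_0^\infty\Big(e^{-(t^2-tu+u^2)}-e^{-(t^2+tu+u^2)}\Big)dt\,du=\frac{\pi}{6\sqrt3},$$

because the integral of $e^{-(t^2+2tu\cos\theta+u^2)}$ over the quadrant is $\theta/(2\sin\theta)$. The orthogonal projection of $x$ onto $H$ is therefore $\alpha H$, with $\alpha=3\sqrt3/\pi$. The residual $g=x-\alpha H$ satisfies

$$\langle g,H\rangle_\gamma=0,\qquad\langle g,x\rangle_\gamma=\|g\|_\gamma^2=1-\eta_*=:\delta. \tag{12}$$

**Lemma 2.** *Let $k$ be bounded and measurable, and put $G(x,\lambda)=\sigma(k*p_\sigma)(\sigma x)$, where $\sigma=e^\lambda$. On every interval of $\lambda$ of length $T$,*

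$$\max_\lambda\|x-G(\cdot,\lambda)\|_\gamma^2\ge\frac{\delta}{1+\pi^2/(2T^2)}.$$

*Proof.* The function $G$ and its derivatives in $x$ are bounded, locally uniformly in $\lambda$. Write $\partial$ for $\partial/\partial x$. The heat equation for $k*p_\sigma$ becomes

$$\frac{\partial G}{\partial\lambda}=\partial(\partial+x)G. \tag{13}$$

With respect to the weight $\gamma$, the adjoint of $\partial$ is $x-\partial$, and the adjoint of $\partial+x$ is $2x-\partial$. We will solve $(2x-\partial)(x-\partial)\chi=g$ and use $\chi$ as a test function in Equation 13.

First set

$$f(x)=e^{x^2}\int_x^\infty e^{-t^2}g(t)\,dt,$$

so that $(2x-\partial)f=g$. Since $g$ is odd and grows linearly, $f$ is even and bounded. It has mean zero, because

$$\langle f,1\rangle_\gamma=\langle f,(\partial+x)H\rangle_\gamma=\langle g,H\rangle_\gamma=0.$$

Consequently

$$\chi(x)=e^{x^2/2}\int_x^\infty e^{-t^2/2}f(t)\,dt$$

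is odd and bounded, and $(x-\partial)\chi=f$. Both $f'$ and $\chi'$ grow at most linearly, which justifies all the integrations by parts.

Next we bound $\chi$, using the identity $\|(x-\partial)h\|_\gamma^2=\|h\|_\gamma^2+\|h'\|_\gamma^2$. The Hermite expansion of $\chi$ has no constant term, so $\|\chi'\|_\gamma\ge\|\chi\|_\gamma$, and hence $\|f\|_\gamma^2\ge2\|\chi\|_\gamma^2$. The expansion of $f$ has no terms of degree below two, so $\|f'\|_\gamma\ge\sqrt2\|f\|_\gamma$. Since $g=2(x-\partial)f+f'$,

$$\|g\|_\gamma\ge2\big(\|f\|_\gamma^2+\|f'\|_\gamma^2\big)^{1/2}-\|f'\|_\gamma\ge2\|f\|_\gamma.$$

The last step uses $2\sqrt{1+t^2}-t\ge2$ for $t\ge4/3$. Thus $\|\chi\|_\gamma^2\le\delta/8$.

Equation 13 now gives $\frac{d}{d\lambda}\langle G,\chi\rangle_\gamma=\langle G,g\rangle_\gamma$. By Equation 12, the error $F=x-G$ therefore obeys

$$\delta=\langle F,g\rangle_\gamma-\frac{d}{d\lambda}\langle F,\chi\rangle_\gamma. \tag{14}$$

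On the interval $[\lambda_1,\lambda_1+T]$, let $q(\lambda)=\sqrt{2/T}\,\sin\big(\pi(\lambda-\lambda_1)/T\big)$. Then $q$ vanishes at both ends, $\int q^2=1$, $\int qq'=0$ and $\int q'^2=\pi^2/T^2$. Multiplying Equation 14 by $q^2$ and integrating by parts gives

$$\delta=\int\langle qF,\;qg+2q'\chi\rangle_\gamma\,d\lambda.$$

By Cauchy–Schwarz,

$$\delta^2\le\max_\lambda\|F\|_\gamma^2\,\Big(\delta+\frac{4\pi^2}{T^2}\|\chi\|_\gamma^2\Big)\le\max_\lambda\|F\|_\gamma^2\;\delta\Big(1+\frac{\pi^2}{2T^2}\Big).\qquad∎$$

*Proof of Theorem 1.* The density of $N(0,\nu)$ is at least $\nu^{-1/2}\gamma$, so Equation 4 gives $1-\eta\ge\|B-x/\nu\|_\gamma^2$. Form $G$ from $k=k_A$. By Equation 11,

$$\sqrt{1-\eta}\ \ge\ \|x-G\|_\gamma-\frac{\kappa}{A\sigma^2}-\frac{C\sigma\mu(\sigma)^2}{a}. \tag{15}$$

The last two terms tend to zero uniformly for $\sigma\in[\sigma_1,R\sigma_1]$. Lemma 2 with $T=\log R$ gives the first claim. For the second, fix $A$, let $\sigma_1\to\infty$, and then let $R\to\infty$. ∎

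The proof also determines the bias curve of every optimal rule. By Equation 14,

$$\|G-\alpha H\|_\gamma^2=\|F-g\|_\gamma^2=\|F\|_\gamma^2-\delta-2\frac{d}{d\lambda}\langle F,\chi\rangle_\gamma.$$

Suppose that $\liminf_{\sigma\to\infty}\eta=\eta_*$ at some gain. Equation 15 then gives $\limsup\|F\|_\gamma^2\le\delta$, so the average of $\|G-\alpha H\|_\gamma^2$ over $0\le\log\sigma\le T$ tends to zero. The curve $\alpha H$ is about 1.65 times as steep as the Bayesian line at the center of the context, and it falls back toward zero in the tails.

*Rules that reach the ceiling.* Both constructions use the functions

$$h_b(t)=\frac{t}{t^2+b^2}=\int_0^\infty e^{-b\xi}\sin(\xi t)\,d\xi,\qquad b>0.$$

Convolution with $p_\sigma$ multiplies the integrand by $e^{-\sigma^2\xi^2/2}$. Using $1-e^{-b\xi}\le b\xi$, we obtain

$$|h_b*p_\sigma|\le\frac{C}{\sigma},\qquad\big|\sigma(h_b*p_\sigma)(\sigma x)-H(x)\big|\le\frac b\sigma. \tag{16}$$

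From here on we write $m=(c+c')/2$ and $v=c-c'$.

*Proof of Theorem 2.* (a) At $z=0$ we have $\log(\bar X/\bar X')=-mv$ and $-\log(\bar X\bar X')=m^2+v^2/4$. So Equation 6 is

$$L=\beta\,W_0'(v)\,h_{b(v)}(m),\qquad b(v)=\sqrt{1+v^2/4},$$

which is square-integrable. By Equation 16, $\ell_{D_\sigma}\le C/\sigma$. By Equation 16 and $|H'|\le1$,

$$\Big|D_\sigma(c,c')-\frac\beta\sigma H(y/\sigma)\,W_0'(v)\Big|\le\frac{C}{\sigma^2}\big(1+|v|+|c'-y|\big)\,|W_0'(v)|.$$

Since $W_0'*\gamma=\phi'$, it follows that

$$D_\sigma\gamma_y=\frac\beta\sigma H(y/\sigma)\,\phi_y'+O(\sigma^{-2})$$

in $L^2$, uniformly in $y$. Lemma 1 and $\langle r_A,\phi'\rangle=-1$ give $B=(\beta/\kappa)H+O(1/\sigma)$, uniformly in $x$ and in $A\ge A_0$. With $\beta=\alpha\kappa$, Equations 4 and 12 give $1-\eta=\delta+O(1/\sigma)$.

(b) Take $L=W_0(v)h(m)$ with $h\in L^2$. This rule is symmetric. As $A\to\infty$, the function $k_A$ converges uniformly to

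$$k_\infty(t)=\int j(m)\,h(m+t)\,dm,\qquad j(m)=-\frac1\kappa\int\rho(m+\tfrac v2)\,\gamma(m-\tfrac v2)\,W_0(v)\,dv.$$

The Gaussian integral shows that $j$ is a nonzero multiple of $e^{-8m^2/11}\sin(12\omega m/11)$. Its Fourier transform vanishes only at the origin, so the map $h\mapsto k_\infty$ has dense range in $L^2$. By Equations 11 and 16, uniformly for $\sigma\in[\sigma_1,\sigma_2]$,

$$\sup_x|B-\alpha H|\le\frac{\alpha b}{\sigma_1}+\sigma_2^{1/2}\,\|k_\infty-\alpha h_b\|+o(1)\qquad(A\to\infty).$$

Choose $b$ to make the first term small, and then $h$ to make the second term small. Equations 4 and 12 complete the proof. ∎

The loss in part (a) depends on the Gaussian shape of the context. Suppose that $p_\sigma$ is instead a Cauchy density of scale $\sigma$, and that $z_B$ is the corresponding posterior mean. The same proof, with $e^{-t}$ replacing $e^{-t^2/2}$ in the definition of $H$, shows that Equation 6 with $\beta=2\kappa$ gives, at fixed gain,

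$$y-\hat z=\frac{2s^2y}{\sigma^2+y^2}+O(\sigma^{-2})=-s^2(\log p_\sigma)'(y)+O(\sigma^{-2}).$$

Integration by parts gives $y-z_B=-s^2E[(\log p_\sigma)'(z)\mid y]$. The function $(\log p_\sigma)'$ is bounded by $1/\sigma$, which keeps $E[\,|z-y|\mid y]$ bounded, and it has Lipschitz constant $2/\sigma^2$. Hence $\hat z-z_B=O(\sigma^{-2})$, while $E(y-z_B)^2$ is of order $\sigma^{-2}$. With this change of learning rate, the rule has efficiency tending to one for broad Cauchy contexts.

*Symmetric rules.* To leading order, a symmetric rule responds to the slope of the target density, whereas the Bayesian estimator responds to the slope of its logarithm.

*Proof of Theorem 3.* When $L$ is symmetric, we may replace $r_A(c)\gamma(c')$ in Equation 10 by

$$S(m,v)=\tfrac12\big[r_A(c)\gamma(c')+\gamma(c)r_A(c')\big].$$

The reflection $m\mapsto-m$ sends $(c,c')$ to $(-c',-c)$, so $S$ is odd in $m$. Lemma 1 gives $|S|\le Ce^{-m^2/2-v^2/8}$. By oddness, the primitive $S_1(m,v)=\int_{-\infty}^mS(m',v)\,dm'$ obeys a bound of the same form. Writing $L$ in the coordinates $(m,v)$, we have

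$$k_A=V',\qquad V(t)=\frac1\kappa\iint S_1(m-t,v)\,L(m,v)\,dm\,dv.$$

Cauchy–Schwarz in $v$ and Young's inequality in $m$ give $\|V\|\le C\|L\|$, uniformly in $A\ge A_0$. Therefore

$$\sigma\|k_A*p_\sigma\|_\infty\le\sigma\|V\|\,\|p_\sigma'\|\le C\sigma^{-1/2}.$$

By Equation 11, $\sup|B|\to0$, and Equation 4 gives $\eta\to0$.

For the Hebb rule, $\ell$ is integrable and $V$ is bounded in $L^1$. Then $\mu=O(1/\sigma)$ and $\sigma\|V*p_\sigma'\|_\infty=O(1/\sigma)$, so both $\sup|B|$ and $\eta$ are $O(1/\sigma)$. ∎

*Normalized learning.* The denominator in Equation 7 supplies the missing division by the target density.

*Proof of Theorem 4.* Let $\zeta=1/(2\sigma^2+1)$. Weighting $p_\sigma(z)$ by $\bar X'^2$ gives a normal distribution with mean $(1-\zeta)c'$ and variance $(1-\zeta)/2$. Hence

$$W_p(c,c')=\frac{2}{\sqrt{2-\zeta}}\exp\Big(-\frac{(v+\zeta c')^2}{2-\zeta}\Big).$$

Taylor's theorem in $L^2(dc)$ gives $\ell_D(c')\le C\min\{1,\zeta(1+|c'|)\}$ and

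$$D(c,c')=2\kappa\zeta c'\,W_0'(v)+O(\zeta+\zeta^2c'^2).$$

Thus $D\gamma_y=2\kappa\zeta y\,\phi_y'+O(\zeta+\zeta^2y^2)$, and $\varepsilon\le C\zeta(1+|y|)$. For large $\sigma$, Lemma 1 applies whenever $|y|\le\sigma^{3/2}$, and gives

$$y-\hat z=\frac{s^2y}{\sigma^2+1/2}+O\big(\sigma^{-2}+y^2\sigma^{-4}\big).$$

We compare this with $y-z_B=s^2y/(\sigma^2+s^2)$. The remaining inputs have $|y-\hat z|\le\pi/\omega$ and make an exponentially small contribution. So $E(\hat z-z_B)^2=O(\sigma^{-4})$, whereas $E(y-z_B)^2=s^4/(\sigma^2+s^2)$. Equation 3 gives the result. ∎

*Scope and earlier work.* The theorems concern limits in which the prior is much wider than the likelihood, with the rule held fixed. They give no ceiling when both the gain and the context width stay bounded. Like Verstynen and Sabes (2011b), we use an infinite line and batch training on noise-free activity, and in our model noise enters only through the location of the probe input. Rules with saturation or activity-dependent decay are not additive, so Theorems 1 and 3 do not cover them. Equation 6 relies on the far tails of the tuning curves, and we offer it as an extremal example rather than as a biological proposal.

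The closest earlier analyses argue that associative learning approximates Bayesian estimation, for small inputs (Wu and Amari, 2005) or through an approximate steady state (Verstynen and Sabes, 2011b). Our results do not conflict with the fit in the latter paper, which uses one probe location and a bounded set of widths. Other studies relate the landscape learned by an attractor network to the stimulus distribution or to the previous trial (Bernacchia, 2007; Kilpatrick, 2018; Eissa and Kilpatrick, 2023). Each treats particular forms of plasticity. We know of no earlier bound over all additive rules, and no earlier determination of the best one.

Contraction toward the mean has also been described as the accumulated effect of individual past trials (Lieder et al., 2019; Boboeva et al., 2023). Lemma 2 does not refer to the network, so it constrains the mean bias of any such model in which fixed, bounded single-trial effects are summed.

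Several of our tools are borrowed. The spectrum of the linearized network is due to Fung et al. (2010), and the use of the derivative of the weight profile to move a bump is due to Zhang (1996). Averaging over scales is the Hunt–Stein idea from decision theory, and the squared-sine weight is familiar from minimax bounds (Bickel, 1981). The link between Bayesian bias and the derivative of the log density is Tweedie's formula (see Efron, 2011). The Hilbert transforms of the Gaussian and Cauchy densities are classical.
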